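\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ESS}{ESS}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[One Effective Sample per Pass]{One Effective Sample per Pass: A Sharp No-Free-Lunch Theorem for Subsampling MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subsampling MCMC makes each step cheap by reading few of the $n$ data points. Johndrow, Pillai and Smith argued through the spectral gap that the saving is lost, up to a factor $\log n$. They left the ergodic averages of nonreversible chains as their main open problem. For chains driven by uniform minibatches, we bound the variance of these averages from below by a jackknife variance. The bound holds at every run length and needs no reversibility, warm start or convergence rate. For logistic regression it shows that an exact chain gets at most $(1+o(1))(1+k)$ effective samples from $k$ passes through the data, and the constant is optimal. For small batches and polynomially long runs, this remains true when the MLE is supplied to any polynomial precision. In that setting we also remove the logarithm for reversible chains with arbitrary data access. An example shows that the earlier theorem fails when the MLE is supplied exactly.
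\end{abstract}
\maketitle

\section{Introduction}

A Metropolis--Hastings step for a posterior based on $n$ observations reads all of them. A subsampling algorithm reads only $r\ll n$, perhaps with the help of precomputed control variates. Whether this is a real gain depends on how many more steps are then needed.

Johndrow, Pillai and Smith \cite{JPS} proposed a general negative answer. Their main theorem bounds the spectral gap $\lambda$ of a subsampling chain whose posterior still fluctuates after the control variates and most of the data have been fixed. For logistic regression, with the maximum likelihood estimator (MLE) as control variate, it asserts that $r/\lambda\gtrsim n/\log n$. For a nonreversible chain, however, a small gap is compatible with very accurate ergodic averages. Whether subsampling chains can exploit this is singled out in \cite{JPS} as the most important remaining question.

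Our main abstract result, Theorem \ref{ThmMain}, bounds the averages directly. It applies to chains that draw data uniformly at random and see the values but not the indices. Let $\Delta_{ij}$ be the change in the stationary mean of a function $\varphi$ when observation $i$ is overwritten by a copy of observation $j$. Up to two explicit correction factors, the asymptotic variance satisfies
\begin{equation}\label{EqInformal}
r\,\sigma^2_\varphi\ \ge\ \frac12\sum_{i\ne j}\Delta_{ij}^2 .
\end{equation}
The chain may be approximate, may live on an augmented space and may use any control variates. For logistic regression we obtain the following.
\begin{enumerate}
\item An exact chain of this type, reversible or not, pays one full pass through the data for each effective sample (Theorem \ref{ThmESS}). The constant ``one'' cannot be improved (Proposition \ref{PropSharp}).
\item For reversible chains with small batches, $r/\lambda$ is at least of order $n$, with no logarithm, however the data are selected (Theorem \ref{ThmGap}).
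\item With small batches, both bounds survive when the MLE is known to precision $n^{-\kappa}$ for any fixed $\kappa$, the first for polynomially long runs.
\end{enumerate}

Our hypotheses differ from those of \cite{JPS}, and some change is unavoidable. Example \ref{ExMLE} shows that Theorem 1 of \cite{JPS} fails when the MLE is known exactly. Example \ref{ExLabels} shows that the bound on ergodic averages fails for chains that see the indices.

\subsection{Closest Earlier Work}

Pillai, Smith and Zaman \cite{PSZ} extend the message of \cite{JPS} to one nonreversible algorithm, stochastic gradient Langevin dynamics (SGLD), for one-parameter exponential families. They show that either the original chain or a reweighted one has a marginal law far from its target, in short runs and in long ones. We take from them the idea that tilting the law of the minibatch changes the target while barely changing the path. They do not bound the variance of ergodic averages or identify constants.

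The principle of one sample per pass was put forward by Mandt, Hoffman and Blei \cite{MHB} for stochastic gradient methods. They argue from an Ornstein--Uhlenbeck approximation and the optimality of iterate averaging. Theorem \ref{ThmESS} proves the principle for a general class of chains, which need to be correct only for unweighted datasets of size $n$.

\subsection{An Illustrative Example}

Let $z_1,\dots,z_n\in\R$ have empirical variance $s^2$. Consider the chain $X_{t+1}=(1-\epsilon)X_t+\epsilon z_{I_t}$ with independent uniform indices $I_t$. For $\epsilon=2/(n+1)$ its stationary variance is $s^2/n$, the usual size of a posterior variance. The asymptotic variance of its average is $s^2$, so one effective sample costs $n$ reads. Here $\Delta_{ij}=(z_j-z_i)/n$, and \eqref{EqInformal} is an equality. The Monte Carlo error comes entirely from drawing some points more often than others. Our theorem says that no stable dynamics can cancel this error.

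\subsection{Literature Review}

The cost of SGLD is studied in \cite{NDH,MNS}. For the Zig-Zag sampler \cite{BFR}, the scaling limits in \cite{ABR} indicate a cost per sample of order $n$ without control variates and of order $1$ with them. Cornish et al.\ \cite{CVB} obtain a cost per step of order $1$ for a reversible chain. Worst-case lower bounds are known for the batch size of stateless Metropolis--Hastings tests \cite{ZCD}, and for drawing one sample from a noisy gradient oracle \cite{CBL,CCDR,OW}. We instead fix the model and bound the accuracy of a whole run on typical data.

Lemma \ref{LemScore} is a covariance inequality of Cram\'er--Rao--Barankin type \cite{Bar}. It is related to the fluctuation--response inequalities of statistical physics \cite{DS,VVBS}. Our perturbations are not infinitesimal, so we add the one-step likelihood ratios instead of multiplying them. Jackknife variances of posterior means are studied in \cite{GB}. Lemma \ref{LemRigid} uses interpolation in the manner of the polynomial method of query complexity \cite{NS}.

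\subsection{Paper Guide}

Section \ref{SecNot} fixes notation and states the results for logistic regression. Section \ref{SecGen} contains the abstract theorem. Sections \ref{SecNon} and \ref{SecEx} give non-examples and examples, and Section \ref{SecDisc} describes what remains open. The main proofs are in the appendices.

\section{Notation and a Typical Application}\label{SecNot}

\subsection{Probability Notation}

We write $\mu\varphi=\int\varphi\,d\mu$, and $\|e\|=\sup_{|\psi|\le1}|e\psi|$ for a signed measure $e$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{Reading Data}

A dataset is $z\in\mc Z^n$, and a control variate is a measurable function $H$ of $z$.

\begin{defn}
One step of a \emph{subsampling algorithm}, from state $x$ and with control variate value $h$, is as follows. The algorithm draws fresh randomness $U$, which determines a finite cap $\bar N=\bar N(x,h,U)$. It then reads $N\le\bar N$ data points one at a time and returns a new state. The indices, the decision to stop and the new state are measurable functions of $x,h,U$ and the values read so far. The resulting kernel is $K_{z,h}$, and the algorithm is run with $h=H(z)$.

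The algorithm is \emph{blind} if the indices are instead i.i.d.\ uniform on $[n]=\{1,\dots,n\}$ and independent of $U$, and only the values are revealed to it. It has \emph{small batches} if $\sup_{x,h}\P[\bar N>n^{1-\gamma}]$ is negligible for some $\gamma\in(0,1/2]$.
\end{defn}

Blind algorithms are a special case of general ones, since the indices can be appended to $U$. The kernel $K_{z,h}$ is defined even when $h\ne H(z)$. For a given dataset we measure the batch size by
\[
r_b=\sup_x\E_x\big[Ne^{7b\bar N/n}\big],\qquad b=0,1,2,\dots
\]
Thus $r_0$ is the largest expected number of reads in a step. For fixed $b$ we have $r_b=(1+o(1))r_0$ if $\bar N=o(n)$ uniformly, or if $N=\bar N$ is Poisson with mean $o(n)$.

\subsection{Accuracy of MCMC}

Let $(X_t)$ be stationary with law $\mu$, let $\varphi\in L^2(\mu)$, and put
\[
\bar\varphi_T=\frac1T\sum_{t=0}^{T-1}\varphi(X_t),\qquad
\ESS_T(\varphi)=\frac{\var_\mu(\varphi)}{\var(\bar\varphi_T)},\qquad
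\sigma_\varphi^2=\liminf_{T\to\infty}T\var(\bar\varphi_T).
\]
The spectral gap of a reversible chain is
\[
\lambda=\inf_\psi\frac{\E(\psi(X_1)-\psi(X_0))^2}{2\var_\mu(\psi)}.
\]
It is at least the absolute spectral gap used in \cite{JPS}.

\subsection{Application to Logistic Regression}

A data point is $(w,y)\in\mc Z=\mc W\times\{\pm1\}$, with log-likelihood $\ell((w,y),\theta)=-\log(1+e^{-y\,w\cdot\theta})$. The posterior is $\Pi_z$.

\begin{assumption}\label{AssLog}
The data $Z_1,Z_2,\dots$ are i.i.d.\ from the model with parameter $\theta_0\in\R^d$. The covariate law has compact support $\mc W$ containing the unit ball. The prior density $\pi_0$ is bounded, continuous and positive at $\theta_0$. The function $\varphi=\varphi(\theta)$ is bounded, has a bounded continuous gradient, and satisfies $\nabla\varphi(\theta_0)\ne0$.
\end{assumption}

A predictive probability is an example of such a $\varphi$. Call an algorithm \emph{exact} if its state is $\theta$ together with an auxiliary variable, and $\Pi_z\otimes\nu$ is invariant for $K_{z,H(z)}$ for every $z\in\mc Z^n$. Here the law $\nu$ does not depend on $z$. The \emph{rounded MLE} is the cell of the grid $n^{-\kappa}\mathbb Z^d$ that contains the MLE, where $\kappa>0$ is fixed but arbitrary. It takes a special value when there is no unique MLE.

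\begin{thm}[One effective sample per pass]\label{ThmESS}
Under Assumption \ref{AssLog}, exact blind algorithms almost surely satisfy
\[
\ESS_T(\varphi)\le(1+o(1))\Big(1+\frac{r_1T}{n}\Big)\qquad(n\to\infty)
\]
in each of the following cases.
\begin{enumerate}[(a)]
\item There is no control variate. The bound is then uniform over all $T\ge1$ and all such algorithms.
\item The control variate is the rounded MLE and the algorithm has small batches. The bound is then uniform over $T\le n^A$, for any fixed $A$.
\end{enumerate}
\end{thm}

\begin{thm}[Arbitrary data access]\label{ThmGap}
Under Assumption \ref{AssLog}, consider an exact reversible algorithm with small batches, not necessarily blind, whose control variate is the rounded MLE. Let $r=r(n)\ge1$ bound $r_0$ for all datasets. There is a constant $C$, depending only on the model, such that for all $\epsilon>0$,
\[
\limsup_{n\to\infty}\P\big[r/\lambda_Z\le\epsilon n\big]\le C\epsilon .
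\]
\end{thm}

The proofs are in Appendices \ref{AppLog} and \ref{AppGap}. The logarithm is removed in \cite{JPS} for uniform minibatches, and it is suggested there that other scans might gain a factor $\log n$. Theorem \ref{ThmGap} excludes any unbounded gain within its class.

\subsubsection{Sharpness of Theorem \ref{ThmESS}}

\begin{prop}\label{PropSharp}
Let Assumption \ref{AssLog} hold with a Gaussian prior. For each $\epsilon>0$ there is an exact, blind, reversible algorithm without control variates such that almost surely
\[
\limsup_{n\to\infty}\frac{r_1\sigma^2_\varphi}{n\var_{\Pi_Z}(\varphi)}\le1+\epsilon .
\]
\end{prop}

The proof is in Appendix \ref{AppSharp}. By Theorem \ref{ThmESS}(a), this ratio is at least $1-o(1)$ for every exact blind algorithm without control variates. Giving up reversibility therefore does not improve even the constant.

\section{General Theorems}\label{SecGen}

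\subsection{Fluctuations Under Overwriting}

Fix a blind algorithm, a dataset $z$, the value $h=H(z)$, an invariant law $\mu$ of $K_{z,h}$, and $\varphi\in L^2(\mu)$. Fix disjoint blocks $B_1,\dots,B_M\subset[n]$ of size $b$. Let $z^{ij}$ be $z$ with block $i$ overwritten by a copy of block $j$. The value $h$ is not recomputed.

\begin{assumption}\label{AssStab}
For each $(i,j)$ in a set $\mc P$ of ordered pairs with $i\ne j$, the kernel $K_{z^{ij},h}$ has an invariant law $\mu_{ij}=\rho_{ij}\,\mu$ with $\Gamma_{ij}=\mu(\rho_{ij}^2)<\infty$.
\end{assumption}

This takes the place of the warm start and geometric ergodicity assumptions of \cite{JPS}. It concerns only invariant laws. For an exact algorithm with $H(z^{ij})=h$, it is a property of the posterior alone. With sums over $\mc P$, define
\[
\Delta_{ij}=\mu_{ij}\varphi-\mu\varphi,\qquad a_{ij}=\frac{\Delta_{ij}}{2n\Gamma_{ij}},\qquad u=\sum a_{ij}(\rho_{ij}-1),
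\]
\[
V=\mu(u\varphi)=\frac1{2n}\sum\frac{\Delta_{ij}^2}{\Gamma_{ij}},\qquad V_0=\mu(u^2).
\]
The quantity $V$ is a jackknife variance of the stationary mean.

\subsection{Main Abstract Theorem}

\begin{theorem}\label{ThmMain}
Let Assumption \ref{AssStab} hold, with $V>0$ and $r_b<\infty$. Then for every $T\ge1$,
\[
\var(\bar\varphi_T)\ \ge\ \frac{V^2}{V_0+(T-1)\,r_bV/n}.
\]
In particular, if $r_b>0$, then
\begin{equation}\label{EqMain}
r_b\,\sigma^2_\varphi\ \ge\ \frac12\sum_{(i,j)\in\mc P}\frac{\Delta_{ij}^2}{\Gamma_{ij}} .
\end{equation}
\end{theorem}

\begin{proof} See Appendix \ref{AppMain}. \end{proof}

\subsection{A Quantitative Trilemma}

The message of \cite{JPS} is that a subsampling chain is slow, or is inaccurate, or has nearly sufficient control variates. Theorem \ref{ThmMain} turns this into a single inequality.

\begin{corollary}\label{CorTri}
Let $Z$ be a random dataset, let $H=H(Z)$ be any control variate, and let $\mu_{z,h}$ be a measurable choice of invariant laws. Suppose that almost surely $0<r_b<\infty$ and Assumption \ref{AssStab} holds for all pairs, with $\mu=\mu_{Z,H}$, $\mu_{ij}=\mu_{Z^{ij},H}$ and $\Gamma_{ij}\le\Gamma$. Suppose also that $\mu\varphi$ and $\Pi_Z\varphi$ are square integrable, and put
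\[
\beta^2=\E(\mu\varphi-\Pi_Z\varphi)^2,\qquad
\delta^2=\frac1M\sum_{i=1}^M\E\var\big(\Pi_Z\varphi\mid H,(Z_k)_{k\notin B_i}\big).
\]
Then
\[
\delta\le\beta+\Big(\frac{2\Gamma\,\E[r_b\sigma^2_\varphi]}{M(M-1)}\Big)^{1/2}.
\]
If the data are independent, $H$ is constant, $b=1$ and $M=n$, then also
\[
\var(\Pi_Z\varphi)^{1/2}\le\beta+\Big(\frac{2\Gamma\,\E[r_1\sigma^2_\varphi]}{n-1}\Big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Write $\delta(Y)$ for $\delta$ with $Y$ in place of $\Pi_Z\varphi$. This is a seminorm bounded by the $L^2$ norm, so $\delta\le\beta+\delta(\mu\varphi)$. The number $\mu_{ij}\varphi$ depends only on $H$ and the data outside $B_i$. Hence $\sum\E\Delta_{ij}^2\ge M(M-1)\,\delta(\mu\varphi)^2$, and \eqref{EqMain} gives the first claim. For the second, use the Efron--Stein inequality $\var(\mu\varphi)\le n\,\delta(\mu\varphi)^2$.
\end{proof}

Here $\delta$ is the fluctuation that remains when the control variates and all but $b$ data points are fixed, as in \cite{JPS}. For bounded $b$ and $\Gamma$, and bias $\beta\le\delta/2$, the cost $\E[r_b\sigma_\varphi^2]$ is at least of order $n^2\delta^2$.

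\section{Non-Examples: Exact Control Variates and Labels}\label{SecNon}

We use the notation $\hat\theta,\ell_i,s_i,\zeta$ and the standard facts collected in Appendix \ref{AppFacts}.

\begin{example}[The exact MLE]\label{ExMLE}
This is the factorized chain of \cite{CVB} after a change of variable. Take $d=1$, a logistic prior and $H=\hat\theta$. Let $R_i(\theta)=\ell_i(\hat\theta)+s_i(\theta-\hat\theta)-\ell_i(\theta)$. Since $\sum s_i=0$, the posterior density is proportional to $\pi_0e^{-\sum R_i}$. Put
\[
J(\theta)=\sqrt n+n(1\wedge\zeta),\qquad v=\int_{\hat\theta}^\theta J,\qquad q=\pi_0/J .
\]
In the coordinate $v$ the target is $p\propto qe^{-\sum R_i}$. For every dataset $|R_i'|\le C_1(1\wedge\zeta)$, so $|dR_i/dv|\le C_1/n$. Also $|d\log J/dv|\le1$ and $|d\log\pi_0/dv|\le n^{-1/2}$.

Hold with probability $1/2$. Otherwise propose $v'$ uniformly on $[v-1,v+1]$ and accept with probability
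\[
\Big(1\wedge\frac{q(v')}{q(v)}\Big)\exp\Big(-\sum_i\big(R_i(v')-R_i(v)\big)_+\Big)\ \ge\ c .
\]
To realize the second factor, read a Poisson$(C_1)$ number of uniform data points. Let each veto the move with probability $n(R_i(v')-R_i(v))_+/C_1$. The algorithm is exact, blind and reversible, and it has small batches.

For $|v|\ge1$ we have $\sqrt n\zeta\ge1/2$, so $J\le3n(1\wedge\zeta)$. Almost surely, for large $n$, $\operatorname{sign}(v)\sum R_i'\ge cn(1\wedge\zeta)$. As $J$ is nondecreasing in $|v|$, it follows that $\operatorname{sign}(v)(\log p)'\le-c$ for $|v|\ge1$. Moreover $|(\log p)'|\le C$ everywhere.

Let $\psi_k$ be the mean of $\psi$ under $p$ conditioned on $A_k=[k/2,(k+1)/2)$. The Dirichlet form is at least
\[
c\sum_kp(A_k)\big\{\var_p(\psi\mid A_k)+(\psi_{k+1}-\psi_k)^2\big\}.
\]
Each tail sum of the weights $p(A_k)$ is at most $C$ times its first term. Cheeger's inequality on $\mathbb Z$ therefore gives $\lambda\ge c$. Conditioning on the time of the first accepted move gives $\|\delta_vK^t-p\|\le Cp(v)^{-1/2}(1-c)^t$, and $p(0)\ge c$.

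The hypotheses of \cite[Theorem 1]{JPS} thus hold, for any covariate law allowed there. From any starting point, $cn$ steps read fewer than $n/2$ points except with exponentially small probability. It is stipulated in \cite{JPS} that the number of points ``used'' never exceeds the number read. The cost defined there is then $O(1)$, contradicting the asserted lower bound $Cn/\log n$. The faulty step is in the proof of the abstract theorem. The two datasets compared there are drawn after the visited indices are known, while the coupling inequality requires datasets independent of the driving randomness.
\end{example}

\begin{example}[Labels]\label{ExLabels}
Let $z_i\in\{0,1\}$ have success probability $\varphi(\theta)=1/(1+e^{-\theta})$, with a logistic prior, and let $k=\sum z_i$. The proof of Theorem \ref{ThmESS}(a) applies unchanged to this model. The posterior density $\pi$ satisfies $(\log\pi)'=k+1-(n+2)\varphi$.

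Add variables $p,c_1,\dots,c_n$ with product logistic density $\nu$. Between jumps, let
\[
\dot\theta=\tanh(p/2),\qquad\dot p=1-(n+2)\varphi(\theta),\qquad\dot c_i=1 .
\]
For each $i$, at rate $2$, read $z_i$ and put $D_i=\partial_{c_i}-z_i\partial_p$. Redraw $(p,c)$ on the line through it in direction $D_i$, with density proportional to $\nu+\frac12D_i\nu$. This function is nonnegative and has the same integral as $\nu$ along each such line.

The vector field is $\sum_iD_i$ plus a Hamiltonian field that preserves $\pi\nu$. In the forward equation at $\pi\nu$, the flow contributes $-\pi\sum D_i\nu$ and the jumps contribute $+\pi\sum D_i\nu$. The field is smooth and bounded and the rates are bounded, so $\pi\nu$ is invariant.

The quantity $Q=p+\sum z_ic_i$ is unchanged by jumps, and $\dot Q=(\log\pi)'(\theta)$. Hence
\[
\frac1T\int_0^T\varphi(\theta_t)\,dt-\Pi_z\varphi=\frac{Q_0-Q_T}{(n+2)T}.
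\]
The right side has variance $O(n^{-1}T^{-2})$. For typical data, $2T$ passes therefore give at least $cT^2$ effective samples. This is the error rate $1/T$ of herded Gibbs sampling \cite{CBF}, which prompted the open question in \cite{JPS}. That phenomenon can thus occur for an exact subsampling chain that uses labels, while Theorem \ref{ThmESS}(a) rules it out for blind ones.
\end{example}

\section{Examples of Minibatch Algorithms}\label{SecEx}

\subsection{Inexact Algorithms}

SGLD, its kinetic variants and Metropolis--Hastings with a sequential test are blind when they sample with replacement. Theorem \ref{ThmMain} applies to them, although $\Gamma_{ij}$ must be bounded case by case.

There is also a version for a uniform batch $S$ of $r<n$ points drawn without replacement. Let $\mu_i$ be invariant for the chain whose batches are conditioned to avoid $i$, and define $\Delta_i,\Gamma_i$ as before. The likelihood ratios $L_i=\mathbf 1_{i\notin S}/(1-r/n)$ have a covariance matrix with top eigenvalue $\frac n{n-1}\frac r{n-r}$. Lemma \ref{LemScore} with $a_i=\Delta_i/\Gamma_i$ gives
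\[
\sigma^2_\varphi\ge\frac{n-r}{r}\cdot\frac{n-1}n\sum_i\frac{\Delta_i^2}{\Gamma_i}.
\]

\subsection{Exact Algorithms}

Consider an exact process that reads a uniform data point, blindly, at each event of a Poisson process of constant rate. The Zig-Zag sampler with plain subsampling \cite{BFR} is one example. Observed at any fixed time spacing, such a process is a blind algorithm. Theorem \ref{ThmESS}(a) is uniform over algorithms, so we may let the spacing tend to zero. The bound of one effective sample per pass then holds for continuous-time averages too.

\section{Discussion}\label{SecDisc}

Three limits of the results should be kept in mind.

First, the statements about the rounded MLE concern exactness. They do not exclude a fast chain that accepts a polynomially small bias, or one that reads all the data with polynomially small probability. We also do not know whether Theorem \ref{ThmESS}(b) holds for all $T$.

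Second, Theorems \ref{ThmESS} and \ref{ThmGap} require the law of the auxiliary variable to be free of the data. Other augmentations are covered only by Theorem \ref{ThmMain}, through the factors $\Gamma_{ij}$. Some such restriction is needed, since a state could store the whole dataset.

Third, Example \ref{ExLabels} keeps one auxiliary variable per observation. It would be interesting to know how much memory is needed to beat one effective sample per pass.

\appendix

\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}

Let $X_{t+1}=f(X_t,\omega_t)$, with i.i.d.\ $\omega_t$, be a stationary chain with kernel $K$ and law $\mu$. For each $\alpha$ in a finite set, take a real number $a_\alpha$, a probability measure $\mu_\alpha=\rho_\alpha\mu$, and a function $L_\alpha(x,\omega)\ge0$ with mean one for every $x$. Put $K_\alpha\psi(x)=\E[L_\alpha(x,\omega)\psi(f(x,\omega))]$ and
\[
u=\sum a_\alpha(\rho_\alpha-1),\qquad e=\sum a_\alpha(\mu_\alpha K_\alpha-\mu_\alpha),
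\]
\[
D_t=\sum a_\alpha\rho_\alpha(X_t)\big(L_\alpha(X_t,\omega_t)-1\big).
\]

\begin{lemma}\label{LemScore}
If $u$, $\varphi$ and $D_0$ are square integrable, then
\[
|\mu(u\varphi)|\le\var(\bar\varphi_T)^{1/2}\big(\mu(u^2)+(T-1)\E D_0^2\big)^{1/2}+T\|e\|\,\|\varphi\|_\infty ,
\]
where the last term is read as zero if $e=0$.
\end{lemma}

\begin{proof}
The process $S_t=u(X_0)+\sum_{s<t}D_s$ is a centred martingale, with $\E S_t^2=\mu(u^2)+t\,\E D_0^2$. Define signed measures $\eta_t(A)=\E[S_t;X_t\in A]$. Then $\eta_0=\sum a_\alpha(\mu_\alpha-\mu)$, and
\[
\eta_{t+1}=\eta_tK+\sum a_\alpha\mu_\alpha(K_\alpha-K)=(\eta_t-\eta_0)K+\eta_0+e .
\]
Hence $\eta_t-\eta_0=\sum_{s<t}eK^s$. For $t\le T-1$ the martingale property gives $\E[S_{T-1}\varphi(X_t)]=\eta_t\varphi$. So $\E[S_{T-1}\bar\varphi_T]$ is within $T\|e\|\,\|\varphi\|_\infty$ of $\eta_0\varphi=\mu(u\varphi)$. Now apply the Cauchy--Schwarz inequality.
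\end{proof}

For a blind algorithm take $\omega=(U,I_1,I_2,\dots)$, where the $I_k$ are the indices. Define
\[
\xi_{ij}=\mathbf 1_{B_j}-\mathbf 1_{B_i}\in\R^n,\qquad L_{ij}(s)=\prod_{k\le s}\big(1+\xi_{ij}(I_k)\big).
\]
A uniform draw from $z^{ij}$ has the same law as a draw from $z$ with probabilities $(1+\xi_{ij})/n$. The algorithm sees only values, and given $(x,U)$ the stopping time $N$ is bounded. So the kernel associated with $L_{ij}(N)$ is $K_{z^{ij},h}$.

\begin{lemma}\label{LemGram}
With these likelihood ratios and any $a_{ij},\rho_{ij}$,
\[
\E D_0^2\le2r_b\sum a_{ij}^2\,\mu(\rho_{ij}^2).
\]
\end{lemma}

\begin{proof}
Condition on $X_0=x$ and on $U$, so that $\bar N$ is fixed. For $v\in\R^n$,
\[
\sum_{i\ne j}\langle v,\xi_{ij}\rangle^2\le2M\sum_i\langle v,\mathbf 1_{B_i}\rangle^2\le2Mb|v|^2\le2n|v|^2 .
\]
By duality, $|\sum c_{ij}\xi_{ij}|^2\le2n\sum c_{ij}^2$ for all real $c_{ij}$. Take $c_{ij}=a_{ij}\rho_{ij}(x)$. Then $D_0=\sum_{s<N}\sum c_{ij}L_{ij}(s)\xi_{ij}(I_{s+1})$ is a stopped martingale, so
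\[
\E D_0^2=\frac1n\E\sum_{s<N}\Big|\sum c_{ij}L_{ij}(s)\xi_{ij}\Big|^2\le2\sum c_{ij}^2\,\E\sum_{s<N}L_{ij}(s)^2 .
\]
Let $A_s$ be the number of indices $I_1,\dots,I_s$ in $B_j$, and let $\tau$ be the time of the first. We have $L_{ij}(s)^2\le4^{A_s}$. Wald's identity gives $\P[\tau\le N]\le\E A_N=b\,\E N/n$. The event $\{\tau\le N\}$ is determined at time $\tau$, and given the past at $\tau$ the mean of $4^{A_{\tau+k}}$ is $4(1+3b/n)^k$. With $y=b\bar N/n$, this yields
\[
\E\sum_{s<N}4^{A_s}\le(1+4ye^{3y})\,\E N\le e^{7y}\,\E N .
\]
Average over $U$ and then over $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
With the coefficients of Section \ref{SecGen} we have $e=0$, $\mu(u\varphi)=V$ and $\mu(u^2)=V_0$. Lemma \ref{LemGram} gives $\E D_0^2\le r_bV/n$. Apply Lemma \ref{LemScore}, and let $T\to\infty$ to obtain \eqref{EqMain}.
\end{proof}

\section{Application to Logistic Regression}\label{AppLog}

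\subsection{Standard Facts}\label{AppFacts}

Write $\ell_i=\ell(Z_i,\cdot)$. Let $\hat\theta$ be the MLE and $\mc I\succ0$ the Fisher information at $\theta_0$, and put
\[
s_i=\nabla\ell_i(\hat\theta),\qquad\zeta=|\theta-\hat\theta|,\qquad\Lambda=\max_{w\in\mc W}|w|.
\]
For $z\in\mc Z$ let $f_z(\theta)=\exp(\ell(z,\theta)-\ell(z,\hat\theta))$, and write $f_i=f_{Z_i}$. The log-likelihood is concave and $\Lambda$-Lipschitz in $\theta$, with bounded second and third derivatives. In particular $e^{-\Lambda\zeta}\le f_z\le e^{\Lambda\zeta}$. Almost surely, the following hold.
\begin{enumerate}
\item[(F1)] $\hat\theta\to\theta_0$, and both $n^{-1}\sum s_is_i^\top$ and $-n^{-1}\sum\nabla^2\ell_i(\hat\theta)$ tend to $\mc I$. For large $n$ we have $\sum s_i=0$, and $-\sum\nabla^2\ell_i\succeq cn$ on a fixed neighbourhood of $\theta_0$.
\item[(F2)] Under $\Pi_Z$, $\sqrt n(\theta-\hat\theta)$ converges in law to $N(0,\mc I^{-1})$, and $\Pi_Z(e^{k\sqrt n\zeta})=O(1)$ for every $k$.
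\end{enumerate}
Fact (F1) follows from consistency of the MLE and the law of large numbers. With concavity it gives $\prod f_i\le e^{-cn(\zeta^2\wedge\zeta)}$, and (F2) follows by dominated convergence. We work on this almost sure event and put $\mu=\Pi_Z\otimes\nu$.

\subsection{Proof of Theorem \ref{ThmESS}(a)}\label{AppA}

Take $b=1$, all pairs, and $\mu_{ij}=\Pi_{Z^{ij}}\otimes\nu$. Then $\rho_{ij}$ is proportional to
\[
f_j/f_i=1+(s_j-s_i)\cdot(\theta-\hat\theta)+O(\zeta^2e^{2\Lambda\zeta}).
\]
Let $\bar\theta$ be the posterior mean and $g=\nabla\varphi(\theta_0)$. By (F2), with errors measured in $L^2(\mu)$ and uniform in $i,j$,
\[
\rho_{ij}-1=(s_j-s_i)\cdot(\theta-\bar\theta)+O(n^{-1}),\qquad
\varphi-\mu\varphi=g\cdot(\theta-\bar\theta)+o(n^{-1/2}).
\]
Hence $\Gamma_{ij}=1+O(n^{-1})$ and $n\Delta_{ij}=(s_j-s_i)\cdot\mc I^{-1}g+o(1)$. By (F1),
\[
\sum_{i,j}(s_j-s_i)(s_j-s_i)^\top=2n^2(\mc I+o(1)).
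\]
It follows that $u=g\cdot(\theta-\bar\theta)+o(n^{-1/2})$ in $L^2(\mu)$. Thus $V$, $V_0$ and $\var_\mu(\varphi)$ are all $(1+o(1))\,g^\top\mc I^{-1}g/n$. None of them depends on the algorithm. By exactness, each $\mu_{ij}$ is invariant for the corresponding kernel, and Theorem \ref{ThmMain} gives the claim. \qed

\subsection{Exactness Spreads Beyond a Rounding Cell}

Let $\bar K_{z,h}$ be the average of $K_{\sigma z,h}$ over all permutations $\sigma$ of the data. It can be simulated by listing the $n$ positions in uniformly random order and answering each new request with the next position on the list. For a blind algorithm $\bar K=K$. When $H$ is the rounded MLE, $\bar K$ inherits exactness and reversibility from $K$.

\begin{lemma}\label{LemRigid}
Consider an exact algorithm with small batches that uses the rounded MLE, and put $h=H(Z)$. Let $z^0\in\mc Z^n$ differ from $Z$ in one position, and let $\mu^0=\Pi_{z^0}\otimes\nu$. Then $\|\mu^0\bar K_{z^0,h}-\mu^0\|$ is negligible, uniformly in $z^0$.
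\end{lemma}

\begin{proof}
\emph{Step 1: steering the MLE.}
Let $\eta=\min(n^{-\kappa},n^{-1})$. The cell $h$ contains an open ball of radius $\eta/2$ about a point $\theta_*$ with $|\theta_*-\hat\theta|\le\sqrt d\,\eta$. Put $S(z)=\sum_i\nabla_\theta\ell(z_i,\theta_*)$, so that $|S(z^0)|\le C_0$. Suppose $z$ differs from $Z$ in $o(n)$ positions and $|S(z)|\le\eta$. By (F1), its MLE is within $C\eta/n$ of $\theta_*$, and so $H(z)=h$.

The map $w\mapsto\nabla_\theta\ell((w,y),\theta_*)=yw/(1+e^{y\,w\cdot\theta_*})$ vanishes at $0$ and has derivative $y\,\mathrm{Id}/2$ there. So there is a fixed $\epsilon_0>0$ with the following property. Any data point with $|w|\le\epsilon_0$ can be moved within $\mc Z$ so as to add to $S$ any prescribed vector of length at most $\epsilon_0$. A positive fraction of the data points are of this kind.

Let $m=\lceil n^{\gamma/2}\rceil$, and fix an integer $G$ such that $C_0m^{-G/3}\le\eta$ for large $n$. Reserve $G$ disjoint groups of $m$ such points in $z^0$. All datasets below agree with $z^0$ outside these groups.

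\emph{Step 2: the failure of invariance.}
Fix $\psi$ with $|\psi|\le1$, and put $R=n^{1-\gamma}$. With $\E^z_x$ referring to a step of $\bar K_{z,h}$, define
\[
\Phi(z)=\int\mu(dx)\prod_i\frac{f_{z_i}(\theta)}{f_i(\theta)}\;\E^z_x\big[(\psi(X_1)-\psi(x))\mathbf 1_{\bar N\le R}\big].
\]
At most $Gm+1=o(\sqrt n)$ factors in the product differ from one, and each lies in $[e^{-2\Lambda\zeta},e^{2\Lambda\zeta}]$. By (F2), the product has $\mu$-integral between $c$ and $C$, and after normalization it is the density of $\Pi_z\otimes\nu$ with respect to $\mu$. So $|\Phi|\le C$, and removing the indicator changes $\Phi$ negligibly. By exactness, $\Phi(z)$ is negligible when $|S(z)|\le\eta$. It remains to show that $\Phi(z^0)$ is negligible. All bounds below are uniform in $\psi$ and $z^0$.

\emph{Step 3: mixed differences are small.}
Give each position in one group two possible values. Let $\partial_J$ be the mixed difference over a set $J$ of $k$ of these positions. Use the same $U$ and the same list for all datasets, and let $\mc R$ be the set of the first $\lfloor R\rfloor$ positions on the list. A position outside $\mc R$ is not read when $\bar N\le R$. Its difference therefore acts only on its own factor in the product, and it is at most $4\Lambda\zeta e^{2\Lambda\zeta}$. Since $\P[J'\subset\mc R]\le(R/n)^{|J'|}$ for each $J'\subset J$,
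\begin{equation}\label{EqMixed}
\begin{split}
|\partial_J\Phi|&\le2\int e^{\sqrt n\zeta}\,\E\prod_{l\in J}\big(2\cdot\mathbf 1_{l\in\mc R}+4\Lambda\zeta\big)\,d\Pi_Z\\
&\le2\int e^{\sqrt n\zeta}(2n^{-\gamma}+4\Lambda\zeta)^k\,d\Pi_Z\le C_kn^{-\gamma k}.
\end{split}
\end{equation}
The last step uses (F2) and $\gamma\le1/2$.

\emph{Step 4: extrapolation.}
Say that $z$ has level $a$ if it differs from $z^0$ only in the first $a$ groups and $|S(z)|\le C_0m^{-a/3}$. We show by downward induction that $\Phi$ is uniformly negligible at each level. Step 2 covers level $G$.

Let $z$ have level $a<G$. For each point in group $a+1$, choose a move that adds $-2S(z)/m$ to $S$. Make these moves independently with probability $p$, and let $P(p)$ be the expected value of $\Phi$. If $|p-\frac12|\le\frac14m^{-1/3}$, then by Hoeffding's inequality the new dataset has level $a+1$, except with probability at most $2e^{-m^{1/3}/8}$. So the polynomial $P$ is negligible on this interval. By \eqref{EqMixed},
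\[
\sup_{[0,1]}|P^{(k)}|\le m^k\max_{|J|=k}|\partial_J\Phi|\le C_kn^{-\gamma k/2}.
\]
Lagrange interpolation at $k$ equally spaced nodes $p_l$ in the interval gives
\[
|\Phi(z)|=|P(0)|\le C_km^{k/3}\max_l|P(p_l)|+C_kn^{-\gamma k/2}.
\]
Since $k$ is arbitrary, $\Phi(z)$ is negligible. Finally, $z^0$ has level $0$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmESS}(b)}

Use the same $\mu_{ij}$ and $a_{ij}$ as in Appendix \ref{AppA}, with the kernels $K_{Z^{ij},h}$. We have $\sum|a_{ij}|=O(1)$, so $\|e\|$ is negligible by Lemma \ref{LemRigid}. For $T\le n^A$, the last term in Lemma \ref{LemScore} is therefore $o(V)$. Lemma \ref{LemGram} and the asymptotics of $V$ and $V_0$ are unchanged, and the claim follows. \qed

\section{Proof of Theorem \ref{ThmGap}}\label{AppGap}

Work with the stationary chain $\bar K_{Z,h}$, where $h=H(Z)$. Let $s_{i1}$ be the first coordinate of $s_i$, and define functions of $\theta$ by
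\[
\alpha_i=-\frac{s_{i1}}{\sqrt n\,f_i},\qquad u=\sum_i\alpha_i,\qquad\psi=\tanh u,\qquad\bar\alpha=\Lambda e^{\Lambda\zeta}.
\]
Then $|\alpha_i|\le\bar\alpha/\sqrt n$. By (F1) and (F2), $u$ equals the first coordinate of $\sqrt n\,\mc I(\theta-\hat\theta)$, up to $o(1)$ in $L^2(\mu)$. So $\mu(u^2+\bar\alpha^2)\le C$ and $\var_\mu(\psi)\ge c$ for large $n$, with nonrandom constants.

Put $\Psi=\psi(X_1)-\psi(X_0)$. The function $\tanh$ is increasing and $1$-Lipschitz, so reversibility gives
\begin{equation}\label{EqDir}
\mc E:=\tfrac12\E\Psi^2\le\tfrac12\E\big[(u(X_1)-u(X_0))\Psi\big]=-\E[u(X_0)\Psi].
\end{equation}
From now on let the chain hold, reading nothing, when $\bar N>R=n^{1-\gamma}$. This changes the expectations involved negligibly. Let $\mc S$ be the set of positions read, let $N=|\mc S|\le R$, and put $\Sigma=\sum_{i\in\mc S}\alpha_i(X_0)$.

Let $\E^i$ refer to the dataset in which $Z_i$ is replaced by the point $(0,1)$, with $h$ unchanged. Its posterior is proportional to $\Pi_Z/f_i$. By Lemma \ref{LemRigid}, $\int\alpha_i\,\E^i_x[\Psi]\,d\mu$ is negligible. The runs on the two datasets agree until position $i$ is read. Splitting on that event and summing over $i$, we find that
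\begin{equation}\label{EqSplit}
\E\big[(u(X_0)-\Sigma)\Psi\big]+\mu Q\ \text{ is negligible},\qquad Q(x)=\sum_i\alpha_i\,\E^i_x[\Psi;i\in\mc S].
\end{equation}

\emph{Bound on $\Sigma$.}
Fix $x$, and let $P_s$ be the sum of $\alpha_i-u/n$ over the first $s$ positions on the list. Then $P_s/(n-s)$ is a martingale. For $s\le R$ its increments are at most $C\bar\alpha n^{-3/2}$ in absolute value. Optional stopping gives $\E_xP_N^2\le C\bar\alpha^2r/n$. Since $\Sigma=P_N+Nu/n$, we get $\E\Sigma^2\le Cr/n$.

\emph{Bound on $Q$.}
Fix $x$ and $U$. Choose $i$ uniformly and run one step on the $i$th modified dataset; write $\E'$ for the expectation. When $i\in\mc S$, record the positions in the order read, with $i$ replaced by a blank. This word determines $\Psi$. A word of length $N$ has the same probability $(n-N)!/n!$ under every $i$ that does not appear in it. Given the word, $i$ is therefore uniform on $n-N+1\ge n/2$ positions. Put $\Sigma'=\sum_{k\in\mc S\setminus\{i\}}\alpha_k$. Averaging also over $U$,
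\[
|Q(x)|=n\,\Big|\E'\Big[\frac{u-\Sigma'}{n-N+1}\,\Psi;\ i\in\mc S\Big]\Big|\le4\,\E'\big[|u-\Sigma'|;\ i\in\mc S\big].
\]
The event $\{i\in\mc S\}$ has the same probability as under the original data, which is at most $r/n$. Hoeffding's inequality for sampling without replacement gives $\max_{s\le R}|P_s|\le\bar\alpha$, except with probability at most $2Re^{-n/(2R)}$. Outside that event $|\Sigma'|\le|u|+2\bar\alpha$, and always $|\Sigma'|\le\sqrt n\,\bar\alpha$. Hence $\mu|Q|\le Cr/n$.

\emph{Conclusion.}
By \eqref{EqDir}, \eqref{EqSplit} and the Cauchy--Schwarz inequality, $\mc E\le C\sqrt{\mc Er/n}+Cr/n$. So $\mc E\le Cr/n$. The Dirichlet form of $\bar K$ is the average of the Dirichlet forms of the kernels $K_{\sigma Z,h}$. Thus, almost surely for large $n$,
\[
\frac1{n!}\sum_\sigma\lambda_{\sigma Z}\le\frac{\mc E}{\var_\mu(\psi)}\le\frac{Cr}n .
\]
The left side is the conditional expectation of $\lambda_Z$ given the unordered data. Markov's inequality completes the proof. \qed

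\section{Proof of Proposition \ref{PropSharp}}\label{AppSharp}

We combine the Poisson auxiliary variables of \cite{ZD} with over-relaxation \cite{Adl}. Fix $\delta,\epsilon'\in(0,1)$, and put $\tau=n^{-1/4}$. Take $n$ so large that $\Lambda\tau\le\delta/2$.

\emph{The chain.}
From $\theta$, draw $\xi$ uniformly on the ball $B(\theta,\tau)$. On $B(\xi,\tau)$ put
\[
q_i=\delta+\ell_i-\ell_i(\xi)\in[\delta-\Lambda\tau,\delta+\Lambda\tau].
\]
Read a Poisson number of uniform data points, with mean $n(\delta+\Lambda\tau)$. Keep each copy of $Z_i$ with probability $q_i(\theta)/(\delta+\Lambda\tau)$. The numbers $N_i$ of copies kept are independent Poisson$(q_i(\theta))$, and $r_1=(1+o(1))\,n\delta e^{7\delta}$.

If $\theta\sim\Pi_Z$, the factors $e^{-q_i(\theta)}$ in the Poisson probabilities cancel the likelihood. Given $\xi$ and $(N_i)$, the density of $\theta$ on $B(\xi,\tau)$ is therefore proportional to $e^F$, where
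\[
F=\log\pi_0+\sum_iN_i\log q_i .
\]
The function $F$ is strictly concave and is determined by the values kept. Let $K_1$ redraw $\theta$ from this density. Let $K_2$ propose the reflection of $\theta$ through the maximizer of $F$, with Metropolis acceptance. Both updates are reversible for the conditional law, so $K_1$ and $K_2$ are reversible for $\Pi_Z$. The same holds for every dataset. We use $K=\epsilon'K_1+(1-\epsilon')K_2$.

\emph{A gap for $K_1$.}
Let $|\theta-\theta'|\le c_\delta n^{-1/2}$. The two laws of $\xi$ differ by $o(1)$ in total variation. For a common $\xi$, the squared total variation distance between the two laws of $(N_i)$ is at most
\[
\sum_i\big(\sqrt{q_i(\theta)}-\sqrt{q_i(\theta')}\big)^2\le\Lambda^2c_\delta^2/(2\delta).
\]
So for small $c_\delta$, the laws $K_1(\theta,\cdot)$ and $K_1(\theta',\cdot)$ are within total variation distance $1/2$.

A log-concave law $\Pi$ with mean $\bar\theta$ satisfies
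\[
\Pi(A_3)\ge\frac{c\,\operatorname{dist}(A_1,A_2)}{\Pi|\theta-\bar\theta|}\,\Pi(A_1)\Pi(A_2)
\]
for every measurable partition $A_1,A_2,A_3$ of $\R^d$ \cite{KLS,LV}. Here $\Pi_Z|\theta-\bar\theta|=O(n^{-1/2})$. Given a set $A$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points that cross to the other side with probability less than $1/4$. These sets are at distance at least $c_\delta n^{-1/2}$, and the stationary flow out of $A$ is at least $\Pi_Z(A_3)/8$. Hence the conductance of $K_1$ is bounded below. By Cheeger's inequality, $K$ has gap at least $c'_\delta\epsilon'$.

\emph{The drift of $K_2$.}
Let $\theta\sim\Pi_Z$. By (F1), (F2) and Chebyshev's inequality, uniformly on $B(\xi,\tau)$,
\[
\nabla^2F=\sum_iN_i\Big(\frac{\nabla^2\ell_i}{q_i}-\frac{\nabla\ell_i\nabla\ell_i^\top}{q_i^2}\Big)+O(1)=-n(1+\delta^{-1})\,\mc I+o_{\P}(n).
\]
The vector $n^{-1/2}\nabla F(\theta)$ is bounded in $L^4$. Its conditional mean given $\theta$ is
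\[
n^{-1/2}\Big(\nabla\log\pi_0+\sum\nabla\ell_i\Big)(\theta)=-\sqrt n\,\mc I(\theta-\bar\theta)+o(1)\quad\text{in }L^2 .
\]
With probability tending to one, $\theta$ is at distance at least $n^{-1/3}$ from the boundary of $B(\xi,\tau)$. By Taylor expansion, the maximizer of $F$ is then interior with probability tending to one, and the reflection changes $F$ by $o_{\P}(1)$. So it is accepted with probability tending to one. The new point $\theta'$ satisfies
\[
\sqrt n(\theta'-\theta)=\lambda_0\,\mc I^{-1}n^{-1/2}\nabla F(\theta)+o_{\P}(1),\qquad\lambda_0=\frac{2\delta}{1+\delta}.
\]
By stationarity the left side is bounded in $L^4$, so the error is $o(1)$ in $L^2$. Let $\phi=\varphi-\Pi_Z\varphi=g\cdot(\theta-\bar\theta)+o(n^{-1/2})$. Conditioning on $\theta$ gives $\|(\mathrm{Id}-K_2)\phi-\lambda_0\phi\|_2=o(\|\phi\|_2)$.

\emph{The asymptotic variance.}
We now have $(\mathrm{Id}-K)\phi=\lambda_0\phi+\chi$, where $\Pi_Z\chi=0$ and $\|\chi\|_2\le(2\epsilon'+o(1))\|\phi\|_2$. Using the gap,
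\begin{align*}
\langle\phi,(\mathrm{Id}-K)^{-1}\phi\rangle
&=\frac{\|\phi\|_2^2}{\lambda_0}+\frac{\langle\chi,(\mathrm{Id}-K)^{-1}\chi\rangle-\langle\chi,\phi\rangle}{\lambda_0^2}\\
&\le\big(\lambda_0^{-1}+C_\delta\epsilon'+o(1)\big)\|\phi\|_2^2 .
\end{align*}
For a reversible chain, $\sigma^2_\varphi=2\langle\phi,(\mathrm{Id}-K)^{-1}\phi\rangle-\|\phi\|_2^2$. Since $2/\lambda_0-1=1/\delta$,
\[
\limsup_{n\to\infty}\frac{r_1\sigma^2_\varphi}{n\var_{\Pi_Z}(\varphi)}\le e^{7\delta}(1+2\delta C_\delta\epsilon').
\]
Choose $\delta$ small, and then $\epsilon'$ small. \qed

\end{document}
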